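\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Experimental State Evolution\\ with Unobserved Unit Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean outcomes in randomized experiments where humans and AI agents influence one another through a hidden Gaussian network. Overman, Shirani, and Bayati describe these means by a scalar recursion, which they deduce from a general state evolution theorem for causal message passing. We give a direct and elementary proof. To analyze a subpopulation, we project its indicator vector out of the Gaussian matrices and rerun the dynamics. The Gaussian interference then averages to exactly zero over the subpopulation, while the entire outcome vector moves by a distance of order one. The argument needs only second moments and no message passing theory. We also show that the original statement needs corrections for subpopulations, most notably in the coefficient of the interference term, and we give a counterexample for each one.
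\end{abstract}

\section{Introduction}
\label{sec:intro}

Randomized experiments on online platforms are hard to analyze because users affect one another through links that the experimenter cannot see. The problem is harder still when some accounts are AI agents, and only a probability of being human is known for each account.

For this setting, \citet{overman2026} propose to track the mean outcomes of large subpopulations. Their main result (Theorem~1 of that paper) is an experimental state evolution (ESE): as the population grows, these means follow a deterministic recursion that involves the hidden types only through average prior probabilities. Their proof is a reduction to Theorem~B.1 of \citet{shirani2025can}, a general result of the causal message passing (CMP) framework that rests on the conditioning technique of approximate message passing (AMP).

The obstacle that this machinery overcomes is that one random matrix acts in every period. From the second period on, it multiplies a vector that depends on its own entries. The conditioning technique responds by computing, period after period, the law of the matrix given all earlier outcomes, and by carrying the joint limiting distribution of the outcomes through an induction.

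In this work, we show that a single projection, fixed before the dynamics start, is enough. A subpopulation mean is an inner product with one known vector. We remove that direction from the Gaussian matrices, and the resulting outcomes are independent of the part removed. The triangle inequality then compares them with the true outcomes. No limiting distribution or variance recursion is computed. The other ingredients are the strong law of large numbers, Hoeffding's inequality, and the textbook bound on the norm of a Gaussian matrix.

We recover the population part of the ESE as originally stated, with almost sure convergence and the same moment assumptions. The subpopulation part is false if read literally, and we prove it with three corrections.
\begin{enumerate}[label=(\arabic*)]
\item The interference coefficient depends on the human share of the subpopulation, not on that of the population.
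\item A covariance term appears if the subpopulation is selected jointly on priors and treatments. It vanishes in the limit for fixed subpopulations and for the stratified construction of \citet{overman2026}.
\item For a subpopulation whose size merely tends to infinity, convergence holds in probability. Almost sure convergence needs a growth condition, which every subpopulation containing a positive fraction of the units satisfies.
\end{enumerate}

In summary, Theorem~\ref{thm:ese} states the corrected result, and Proposition~\ref{prop:sharp} shows that none of the corrections can be omitted. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Related Literature}
\label{sec:lit}

\paragraph{Causal Message Passing}
State evolution for experiments on unknown networks was introduced by \citet{shirani2024causal} and extended to subpopulations by \citet{shirani2025can}. These analyses use the conditioning technique of \citet{bolthausen2014} and \citet{bayati2011}, and the second also uses its finite-sample form due to \citet{li2022}. They describe the full distribution of outcomes in nonlinear models, which is more than the ESE for means requires. \citet{shirani2025evolution} give an axiomatic treatment in which convergence of the empirical distributions is assumed. The model and the recursion studied here, apart from the corrections above, are due to \citet{overman2026}.

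\paragraph{Cavity and Leave-One-Out Arguments}
Comparing a system with a copy from which a little randomness has been removed is the idea of the cavity method \citep{mezard1987}. The closest work in method is that of \citet{bao2023}, who analyze AMP by deleting one row and column and control the error through repeated Gaussian integration by parts. Related arguments isolate a single direction of a Gaussian design in nonconvex optimization \citep{chen2019,chandrasekher2022}. Our argument belongs to this family. We remove the direction that defines the sample mean, and because the dynamics never use the transposed matrix, a norm bound is enough to control the error.

\paragraph{Bilinear Forms of Random Matrices}
Since the model is affine in past outcomes, one could instead expand it into bilinear forms in products of random matrices. Such forms are studied by \citet{tao2013} and \citet{bordenave2016}. Small subpopulations require bounds at the scale $N^{-1/2}$, which \citet{rajagopalan2015} obtains for matrix powers by counting paths. Our proof needs neither the expansion nor these results.

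\section{Problem Outline}
\label{sec:problem}

There are $N$ units, indexed by $[N]=\{1,\dots,N\}$, and a fixed horizon $T$. Unit $i$ has an observed prior $Q_i\in[0,1]$ and a hidden type $U_i$, equal to $1$ for a human and $0$ for an AI agent. The pairs $(Q_i,U_i)$ are i.i.d., with $\P(U_i=1\mid Q_i)=Q_i$, and we set $q=\E Q_i$. In period $t$, unit $i$ receives a treatment $W_t^i\in\{0,1\}$ and has an outcome $Y_t^i\in\mathbb R$.

For a vector $v$ and a set $S\subseteq[N]$, write
\[
\av{v}_S=\frac1{|S|}\sum_{i\in S}v^i,\qquad \av{v}=\av{v}_{[N]}.
\]
Products of vectors are entrywise, and $\norm{\cdot}$ is the Euclidean or operator norm.

\subsection{Subpopulations}
\label{sec:subpop}

A subpopulation $S=S_N\subseteq[N]$ is \emph{outcome-free} if it is determined by the priors, the treatments, and auxiliary randomization independent of the model. We call these three inputs the \emph{design}. \citet[Section~5.1]{overman2026} form their subpopulations from the same inputs. Some such restriction is needed, since one could otherwise select the units with positive noise.

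Two cases are of special interest. We call $S$ \emph{treatment-blind} if it is chosen without using the treatments, as every deterministic set is. We call $S$ \emph{stratified} if the units are binned by their priors, using fixed thresholds or sample quantiles, and $S$ lies in one bin and depends on the priors only through the bin labels. A stratified subpopulation may use the treatments in any way. The construction of \citet{overman2026} is of this kind.

\subsection{Outcome Dynamics}

For $x\in[0,1]$, let $\delta(x)=\delta_Hx+\delta_A(1-x)$ and $\tau(x)=\tau_Hx+\tau_A(1-x)$ be the baseline and the direct effect at human share $x$. For $t=1,\dots,T$, outcomes follow
\begin{equation}
\label{eq:model}
Y_t=h_t+(A+B_t)\,g_t+e_t,
\end{equation}
where
\[
h_t^i=\delta(U_i)+\tau(U_i)W_t^i,
\qquad
g_t^j=\alpha W_t^j+(\beta+\gamma W_t^j)\,Y_{t-1}^j .
\]
The $N\times N$ matrices $A$ and $B_t$ hold the fixed and time-varying interference weights, and $e_t$ is noise.

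\section{Main Theory}
\label{sec:theory}

We begin with the two assumptions of \citet{overman2026}, written in matrix form.

\begin{assumption}[Gaussian Interference]
\label{as:gauss}
For each $t$, we have $A+B_t=M_t+G_t$, where
\[
M_t^{ij}=\frac{U_i\,m_{H,t}^{ij}+(1-U_i)\,m_{A,t}^{ij}}{N},
\qquad
G_t=\frac{\sigma Z_0+\sigma_tZ_t}{\sqrt N}.
\]
The matrices $Z_0,\dots,Z_T$ have i.i.d.\ $\mathcal N(0,1)$ entries and are independent of one another and of all other inputs.
\end{assumption}

Here $m_{H,t}^{ij}$ is the sum of the fixed and time-varying mean strengths when the receiving unit $i$ is human, and $m_{A,t}^{ij}$ is the same sum when it is an AI agent.

\begin{assumption}[Second Moments]
\label{as:moments}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The initial outcomes satisfy $\av{Y_0}\to\nu_0$ and $\norm{Y_0}^2=O(N)$ almost surely. This holds for i.i.d.\ draws from a law with mean $\nu_0$ and finite second moment.
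\item For each $t$, the $e_t^i$ are i.i.d.\ with mean zero and finite variance.
\item For each $t$, the arrays $(m_{H,t}^{ij})_{i,j}$ and $(m_{A,t}^{ij})_{i,j}$ each have i.i.d.\ entries of finite variance, with means $\bar\mu_H$ and $\bar\mu_A$, respectively.
\end{enumerate}
The family in (ii) and the family in (iii) are each independent of all other inputs.
\end{assumption}

Almost sure statements require a joint law for different values of $N$, which the original paper leaves implicit. We draw the priors, types, treatments, noise, and mean strengths once, as infinite sequences or arrays, and use the first $N$ units. The matrices $Z_0,\dots,Z_T$ may be coupled across $N$ in any way.

Put $\mu(x)=\bar\mu_Hx+\bar\mu_A(1-x)$, and denote the covariance of priors and treatments within $S$ by
\[
\kappa_t=\av{QW_t}_S-\av{Q}_S\av{W_t}_S .
\]

\begin{theorem}[Experimental State Evolution]
\label{thm:ese}
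Let Assumptions~\ref{as:gauss} and~\ref{as:moments} hold, and let the treatments $W_t^i\sim\mathrm{Bernoulli}(\pi_t)$, with $\pi_t\in[0,1]$, be independent of one another and of all other inputs. Let $S$ be outcome-free, and suppose that almost surely
\[
|S|\to\infty,\qquad \av{Q}_S\to q^S,\qquad \av{W_t}_S\to\pi_t^S\quad(t=1,\dots,T).
\]
Define
\begin{align}
\nu_t^S&=\delta(q^S)+\tau(q^S)\,\pi_t^S+\mu(q^S)\big(\alpha\pi_t+\beta\nu_{t-1}+\gamma\pi_t\nu_{t-1}\big),\label{eq:batch}\\
\nu_t&=\delta(q)+\tau(q)\,\pi_t+\mu(q)\big(\alpha\pi_t+\beta\nu_{t-1}+\gamma\pi_t\nu_{t-1}\big).\label{eq:full}
\end{align}
Then the following hold for $t=1,\dots,T$ as $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\av{Y_t}\to\nu_t$ almost surely.
\item $\av{Y_t}_S-(\tau_H-\tau_A)\kappa_t\to\nu_t^S$ in probability. If $S$ is treatment-blind or stratified, then $\kappa_t\to0$ and $\av{Y_t}_S\to\nu_t^S$ in probability.
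\item The limits in (ii) hold almost surely provided that, almost surely,
\begin{equation}
\label{eq:growth}
\frac{|S_N|}{\log N}\to\infty
\qquad\text{and}\qquad
|S_1\cup\dots\cup S_N|=O(|S_N|).
\end{equation}
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:growth} holds whenever $\liminf|S_N|/N>0$. It also holds for all nested subpopulations that grow faster than $\log N$.

The original statement has $\mu(q)$ in place of $\mu(q^S)$ in \eqref{eq:batch}, has no term $\kappa_t$, and asserts almost sure convergence whenever $|S|\to\infty$. The next result accounts for each difference.

\begin{proposition}[Necessity of the Corrections]
\label{prop:sharp}
Theorem~\ref{thm:ese} becomes false under any one of the following changes:
\begin{enumerate}[label=(\alph*)]
\item replacing $\mu(q^S)$ by $\mu(q)$ in \eqref{eq:batch};
\item omitting the term $\kappa_t$ for general outcome-free subpopulations;
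\item omitting the first condition in \eqref{eq:growth}, whether the Gaussian matrices are redrawn for each $N$ or are corners of fixed infinite arrays;
\item omitting the second condition in \eqref{eq:growth}.
\end{enumerate}
For redrawn matrices, the threshold $\log N$ is sharp.
\end{proposition}

\begin{remark}
If the joint law across $N$ may be chosen freely, then (ii) already yields almost sure convergence under $|S|\to\infty$ alone, by Skorokhod's construction. Let $F_N$ be the distribution function of the largest absolute error in (i) and (ii) over $t\le T$. Realize this error as $F_N^{-1}(V)$ for a single uniform variable $V$, and draw the $N$th experiment conditionally on it. Each experiment keeps its law, and $F_N^{-1}(V)\to0$ almost surely.
\end{remark}

\begin{remark}
The case $t=0$ involves no dynamics. If the $Y_0^i$ are i.i.d.\ with finite variance and independent of the design, then $Y_0-\nu_0\mathbf 1$ is one more noise vector. Step~3 of the proof gives $\av{Y_0}_S\to\nu_0$ in the senses of (ii) and (iii).
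\end{remark}

\begin{remark}
The limit \eqref{eq:batch} exceeds the original one by
$(\bar\mu_H-\bar\mu_A)(q^S-q)(\alpha\pi_t+\beta\nu_{t-1}+\gamma\pi_t\nu_{t-1})$,
so the two agree when $\bar\mu_H=\bar\mu_A$ or $q^S=q$. To represent \eqref{eq:batch} in general, the regression in Algorithm~1 of \citet{overman2026} should also include the products of $q^S$ with $\pi_t$, $\nu_{t-1}$, and $\pi_t\nu_{t-1}$. We do not revisit their separate consistency theorem.
\end{remark}

\subsection{Insight: why one direction suffices}

The only difficult term in the average of \eqref{eq:model} is
\[
\av{G_tg_t}_S=\frac{u^\top G_tg_t}{\sqrt{|S|}},
\qquad u=\frac{\mathbf 1_S}{\sqrt{|S|}}.
\]
If $g_t$ were independent of the row vector $u^\top G_t$, the numerator would be a Gaussian variable of order one. We therefore replace each $G_t$ by $(I-uu^\top)G_t$, which produces outcomes that do have this independence. Restoring the missing part injects, in each period, the unit vector $u$ times a Gaussian variable of order one. The matrices have bounded norm and the horizon is fixed, so these perturbations remain of order one. The numerator is thus of order one for the true outcomes as well. Step~2 of Appendix~\ref{app:main} makes this precise.

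\section{Conclusion}

We derived the state evolution of mean outcomes in human--AI systems from one rank-one comparison and classical laws of large numbers. The direct calculation also shows how a subpopulation's composition and selection enter its limit. The comparison uses only that $g_t$ is a Lipschitz function of past outcomes with norm $O(\sqrt N)$, so it may be useful in other CMP models where the target is a mean.

\begin{thebibliography}{99}

\bibitem[Bao et~al.(2023)]{bao2023}
Z.~Bao, Q.~Han, and X.~Xu.
A leave-one-out approach to approximate message passing.
arXiv:2312.05911, 2023.

\bibitem[Bayati and Montanari(2011)]{bayati2011}
M.~Bayati and A.~Montanari.
The dynamics of message passing on dense graphs, with applications to compressed sensing.
\emph{IEEE Transactions on Information Theory}, 57, 2011.

\bibitem[Bolthausen(2014)]{bolthausen2014}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
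\emph{Communications in Mathematical Physics}, 325, 2014.

\bibitem[Bordenave and Capitaine(2016)]{bordenave2016}
C.~Bordenave and M.~Capitaine.
Outlier eigenvalues for deformed i.i.d.\ random matrices.
\emph{Communications on Pure and Applied Mathematics}, 69, 2016.

\bibitem[Chandrasekher et~al.(2022)]{chandrasekher2022}
K.~A. Chandrasekher, M.~Lou, and A.~Pananjady.
Alternating minimization for generalized rank one matrix sensing: Sharp predictions from a random initialization.
arXiv:2207.09660, 2022.

\bibitem[Chen et~al.(2019)]{chen2019}
Y.~Chen, Y.~Chi, J.~Fan, and C.~Ma.
Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval.
\emph{Mathematical Programming}, 176, 2019.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

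\bibitem[Li and Wei(2022)]{li2022}
G.~Li and Y.~Wei.
A non-asymptotic framework for approximate message passing in spiked models.
arXiv:2208.03313, 2022.

\bibitem[M\'ezard et~al.(1987)]{mezard1987}
M.~M\'ezard, G.~Parisi, and M.~A. Virasoro.
\emph{Spin Glass Theory and Beyond}.
World Scientific, 1987.

\bibitem[Overman et~al.(2026)]{overman2026}
W.~Overman, S.~Shirani, and M.~Bayati.
Causal effects with unobserved unit types in interacting human--AI systems.
arXiv:2603.01339, 2026.

\bibitem[Rajagopalan(2015)]{rajagopalan2015}
A.~B. Rajagopalan.
Outlier eigenvalue fluctuations of perturbed iid matrices.
arXiv:1507.01441, 2015.

\bibitem[Shirani and Bayati(2024)]{shirani2024causal}
S.~Shirani and M.~Bayati.
Causal message-passing for experiments with unknown and general network interference.
\emph{Proceedings of the National Academy of Sciences}, 121, 2024.

\bibitem[Shirani and Bayati(2025)]{shirani2025evolution}
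S.~Shirani and M.~Bayati.
On evolution-based models for experimentation under interference.
arXiv:2511.21675, 2025.

\bibitem[Shirani et~al.(2025)]{shirani2025can}
S.~Shirani, Y.~Luo, W.~Overman, R.~Xiong, and M.~Bayati.
Can we validate counterfactual estimations in the presence of general network interference?
arXiv:2502.01106, 2025.

\bibitem[Tao(2013)]{tao2013}
T.~Tao.
Outliers in the spectrum of iid matrices with bounded rank perturbations.
\emph{Probability Theory and Related Fields}, 155, 2013.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

Below, $C$ denotes an almost surely finite random quantity that does not depend on $N$ and may change from line to line. We ignore the finitely many $N$ for which $S$ is empty. A sequence is \emph{negligible} if it tends to zero in probability, and almost surely when \eqref{eq:growth} holds.

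Call $\zeta$ \emph{sub-Gaussian} if $\P(|\zeta|>s)\le2e^{-s^2/2}$ for all $s>0$. Given at most $N$ such variables for each $N$, a union bound and the Borel--Cantelli lemma show that, almost surely, their absolute values are all at most $3\sqrt{\log N}$ for large $N$. A sequence of sub-Gaussian variables $\zeta_N$ is also tight, so
\begin{equation}
\label{eq:subg}
C\,|\zeta_N|\big/\sqrt{|S|}\quad\text{is negligible.}
\end{equation}

We use the inequality of \citet[Theorem~2 and Section~6]{hoeffding1963} in the following form, with $0/0=0$. If $x_1,\dots,x_n$ are independent and centered with $|x_i|\le b_i$, then $\sum_ix_i/(\sum_ib_i^2)^{1/2}$ is sub-Gaussian. The same holds, with $b_i=1$, for a sample drawn without replacement from a finite list of numbers in $[-1,1]$ with mean zero.

\subsection{Proof of Theorem~\ref{thm:ese}}
\label{app:main}

We bound the size of the outcomes, show that the Gaussian term and the other fluctuations average out, and then read off the recursion.

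\paragraph{Step 1: Bound the norms.}
The unit sphere of $\mathbb R^N$ has a $1/4$-net with at most $9^N$ points, and $\norm{Z}\le2\max x^\top Zy$ over pairs $x,y$ in this net \citep[Sections~4.2 and~4.4]{vershynin2018}. Hence $\P(\norm{Z_r}>8\sqrt N)\le81^Ne^{-8N}$ for each $r$. This is summable, so $\norm{G_t}\le C$. By the strong law of large numbers,
\[
\norm{M_t}^2\le\frac1{N^2}\sum_{i,j\le N}\big((m_{H,t}^{ij})^2+(m_{A,t}^{ij})^2\big)\le C,
\qquad
\norm{e_t}^2\le CN .
\]
The entries of $h_t$ are bounded, $\norm{Y_0}\le C\sqrt N$, and $\norm{g_t}\le|\alpha|\sqrt N+(|\beta|+|\gamma|)\norm{Y_{t-1}}$. Induction on $t$ in \eqref{eq:model} gives
\begin{equation}
\label{eq:size}
\norm{Y_t}+\norm{g_t}\le C\sqrt N .
\end{equation}

\paragraph{Step 2: Remove one direction.}
Let $u=\mathbf 1_S/\sqrt{|S|}$, and split
\[
G_t=\widetilde G_t+u\,\xi_t^\top,
\qquad
\widetilde G_t=(I-uu^\top)G_t,
\qquad
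\xi_t=G_t^\top u .
\]
Let $\widetilde Y_t$ and $\tilde g_t$ be generated by \eqref{eq:model} from the same $Y_0$, with $\widetilde G_t$ in place of $G_t$ in every period. Since $\norm{\widetilde G_t}\le\norm{G_t}$, they also satisfy \eqref{eq:size}.

Condition on the design and on all inputs other than $Z_0,\dots,Z_T$, so that $u$ is a fixed unit vector. For a standard Gaussian vector $z$, the components $u^\top z$ and $(I-uu^\top)z$ are independent. Applying this to every column of every $Z_r$ shows that the family $(\xi_t)_{t\le T}$ is independent of the family $(\widetilde G_t)_{t\le T}$. The second family determines $\tilde g_t$. Given that family,
\[
\eta_t:=\xi_t^\top\tilde g_t\sim\mathcal N(0,v_t^2),
\qquad
v_t^2=(\sigma^2+\sigma_t^2)\frac{\norm{\tilde g_t}^2}{N}\le C .
\]
Thus $\zeta_t=\eta_t/v_t$ is sub-Gaussian and $|\eta_t|\le C|\zeta_t|$.

Subtracting the two recursions gives
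\[
Y_t-\widetilde Y_t=(M_t+G_t)(g_t-\tilde g_t)+\eta_tu,
\qquad
\norm{g_t-\tilde g_t}\le(|\beta|+|\gamma|)\,\norm{Y_{t-1}-\widetilde Y_{t-1}} .
\]
As $Y_0=\widetilde Y_0$, induction yields $\norm{Y_t-\widetilde Y_t}\le C\sum_{s\le t}|\eta_s|$. Therefore
\begin{equation}
\label{eq:key}
\big|\av{G_tg_t}_S\big|
=\frac{\big|\eta_t+u^\top G_t(g_t-\tilde g_t)\big|}{\sqrt{|S|}}
\le\frac{C}{\sqrt{|S|}}\sum_{s\le t}|\zeta_s| ,
\end{equation}
which is negligible by \eqref{eq:subg}.

\paragraph{Step 3: Average the inputs.}
This step does not involve the dynamics.

\smallskip
\noindent\textit{Claim (a): $\av{U-Q}_S$ and $\av{(U-Q)W_t}_S$ are negligible. So is $\kappa_t$, if $S$ is treatment-blind or stratified.}\quad
Given the design, the first two are averages of independent centered variables bounded by one. Hoeffding's inequality and \eqref{eq:subg} apply. Next,
\[
\kappa_t=\frac1{|S|}\sum_{i\in S:\,W_t^i=1}\big(Q_i-\av{Q}_S\big).
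\]
If $S$ is treatment-blind, the treatments in $S$ are exchangeable given $S$ and the priors. If $S$ is stratified, the priors in $S$ are exchangeable given the bin labels, the treatments, and the auxiliary randomization. In both cases, given $S$, the unordered list of its priors, and its number of treated units, the treated units' priors are a sample without replacement from that list. Hoeffding's inequality and \eqref{eq:subg} apply again.

\smallskip
\noindent\textit{Claim (b): Let $X_t^{ij}=NM_t^{ij}-\mu(U_i)$, and let $X_t^{\cdot j}$ be the $j$th column of this matrix. Then $\av{e_t}_S$ and}
\[
\rho_t:=\Big(\frac1N\sum_{j\le N}\av{X_t^{\cdot j}}_S^2\Big)^{1/2}
\]
\textit{are negligible.}\quad
Condition on the design and the types. We have
$X_t^{ij}=U_i(m_{H,t}^{ij}-\bar\mu_H)+(1-U_i)(m_{A,t}^{ij}-\bar\mu_A)$.
By the triangle inequality, it suffices to treat the seminorm
\[
R(x)=\bigg(\frac1J\sum_{j\le J}\Big(\frac1{|S|}\sum_{i\in S}c_ix^{ij}\Big)^2\bigg)^{1/2}
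\]
for fixed $c_i\in\{0,1\}$ and an i.i.d.\ centered array $x$ of finite variance. Here $J=N$ for $\rho_t$, and $J=1$ for the noise. Since $\E R(x)^2\le\operatorname{Var}(x^{11})/|S|$, we have convergence in probability, conditionally and hence unconditionally.

Now assume \eqref{eq:growth}, and let $P_N=S_1\cup\dots\cup S_N$. Given $\varepsilon>0$, truncate and recenter each entry to write $x=y+z$, where $y$ is bounded and centered and $\E(z^{11})^2\le\varepsilon$. Hoeffding's inequality for the $J\le N$ columns gives $R(y)=O(\sqrt{\log N/|S|})\to0$ almost surely. By Jensen's inequality,
\[
R(z)^2\le\frac{|P_N|}{|S_N|}\cdot\frac1{J|P_N|}\sum_{i\in P_N}\sum_{j\le J}(z^{ij})^2 .
\]
The index sets $P_N\times[J]$ increase with $N$, so the last average tends to $\E(z^{11})^2$ by the strong law. Hence $\limsup R(x)^2\le\varepsilon\limsup|P_N|/|S_N|$ almost surely. Letting $\varepsilon\downarrow0$ along a sequence proves the claim.

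\paragraph{Step 4: Read off the recursion.}
Averaging \eqref{eq:model} over $S$ gives the exact identities
\begin{align*}
\av{Y_t}_S&=\av{h_t}_S+\mu(\av{U}_S)\av{g_t}
+\frac1N\sum_{j\le N}\av{X_t^{\cdot j}}_S\,g_t^j+\av{G_tg_t}_S+\av{e_t}_S,\\
\av{h_t}_S&=\delta(\av{U}_S)+\tau(\av{Q}_S)\av{W_t}_S
+(\tau_H-\tau_A)\big(\kappa_t+\av{(U-Q)W_t}_S\big).
\end{align*}
By Cauchy--Schwarz and \eqref{eq:size}, the term containing $X_t$ is at most $C\rho_t$ in absolute value, and $|\av{g_t}|\le C$. Steps~2 and~3 therefore show that
\begin{equation}
\label{eq:onestep}
\av{Y_t}_S-(\tau_H-\tau_A)\kappa_t-\Big(\delta(q^S)+\tau(q^S)\pi_t^S+\mu(q^S)\av{g_t}\Big)
\quad\text{is negligible.}
\end{equation}

Finally, $W_t$ is independent of $Y_{t-1}$. By Hoeffding's inequality given $Y_{t-1}$, the ratio $\sum_j(W_t^j-\pi_t)Y_{t-1}^j/\norm{Y_{t-1}}$ is sub-Gaussian. Since $\norm{Y_{t-1}}\le C\sqrt N$, it follows that $\av{(W_t-\pi_t)Y_{t-1}}\to0$ almost surely. Together with $\av{W_t}\to\pi_t$, this gives
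\begin{equation}
\label{eq:gmean}
\av{g_t}=\alpha\pi_t+(\beta+\gamma\pi_t)\av{Y_{t-1}}+o(1)\qquad\text{almost surely.}
\end{equation}

The set $S=[N]$ is treatment-blind, satisfies \eqref{eq:growth}, and has $q^S=q$ and $\pi_t^S=\pi_t$. For this set, \eqref{eq:onestep}, \eqref{eq:gmean}, and Claim~(a) prove (i) by induction on $t$. Consequently $\av{g_t}\to\alpha\pi_t+\beta\nu_{t-1}+\gamma\pi_t\nu_{t-1}$ almost surely. Substituting this limit into \eqref{eq:onestep} for general $S$, and using Claim~(a) for $\kappa_t$, proves (ii) and (iii). \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

All examples have $T=1$, $Y_0=0$, priors uniform on $[0,1]$, constant mean strengths, and $\sigma^2+\sigma_1^2=1$. The noise and all remaining parameters are zero unless specified. Write $Z=\sigma Z_0+\sigma_1Z_1$. In (a), (c), and (d) we take $\alpha=\pi_1=1$, so that $g_1=\mathbf 1$ and
\begin{equation}
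\label{eq:example}
\av{Y_1}_S=\mu(\av{U}_S)+D_N(S)+\av{e_1}_S,
\qquad
D_N(S)=\frac1{|S|\sqrt N}\sum_{i\in S}\sum_{j\le N}Z^{ij}.
\end{equation}
Given $S$, the variable $D_N(S)$ has law $\mathcal N(0,1/|S|)$. It therefore tends to zero almost surely when $|S|/\log N\to\infty$.

\paragraph{(a) The interference coefficient.}
Take $\bar\mu_H=1$ and $S=\{i\le N:Q_i>1/2\}$. By \eqref{eq:example} and the strong law, $\av{Y_1}_S\to3/4$. The formula with $\mu(q)$ gives $1/2$.

\paragraph{(b) The covariance term.}
Take $\tau_H=1$ and $\pi_1=1/2$, so that $Y_1^i=U_iW_1^i$. Let $S$ consist of the treated units with $Q_i>1/2$ and the untreated units with $Q_i\le1/2$. Then $q^S=\pi_1^S=1/2$ and $\nu_1^S=1/4$, whereas $\av{Y_1}_S\to3/8$.

\paragraph{(c) Slow growth.}
Take $S_N=[k_N]$, with $k_N\le N$ nondecreasing and unbounded. The second condition in \eqref{eq:growth} holds, $\nu_1^S=0$, and $\av{Y_1}_S=D_N([k_N])$.

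Suppose the matrices are independent across $N$ and this mean tends to zero almost surely. By the second Borel--Cantelli lemma, $p_N=\P(|D_N([k_N])|>\varepsilon)$ is summable for each $\varepsilon>0$. It is also nonincreasing, so $Np_N\to0$. Since $p_N\ge e^{-\varepsilon^2k_N}$ for large $N$, we get $\varepsilon^2k_N\ge\log N$ eventually. Thus almost sure convergence holds in this example if and only if $k_N/\log N\to\infty$.

Suppose instead that the matrices are corners of fixed infinite arrays. For fixed $k$, the law of the iterated logarithm gives $\limsup_ND_N([k])=\infty$ almost surely. We can therefore choose $1=N_1<N_2<\cdots$ such that
\[
\P\Big(\max_{N_k\le N<N_{k+1}}D_N([k])>1\Big)\ge\tfrac12\qquad\text{for every }k .
\]
Set $k_N=k$ for $N_k\le N<N_{k+1}$. With probability at least $1/2$, the mean exceeds $1$ infinitely often.

\paragraph{(d) Changing membership.}
Let the noise be centered, with finite variance and $\E|e_1^1|^3=\infty$. Take $S_N=[k_N]\cup\{N\}$ with $k_N=\lfloor N^{1/3}\rfloor$. The first condition in \eqref{eq:growth} holds and $\nu_1^S=0$. By \eqref{eq:example} and the strong law, $\av{Y_1}_S=e_1^N/(k_N+1)+o(1)$ almost surely. But $\sum_N\P(|e_1^N|>N^{1/3})=\infty$, so almost surely $|e_1^N|>N^{1/3}$ infinitely often, and the mean does not tend to zero. \qed

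\end{document}
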